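\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ebar}{\overline{\varepsilon}}
\newcommand{\wbar}{\overline{w}}
\newcommand{\wlow}{\underline{w}}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\VL}{V_{\mathsf{LIN}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{How Much Distributional Ambiguity\\ Makes Linear Contracts Optimal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
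Linear contracts are max-min optimal for a principal who knows only the mean signal that each effort produces. We ask how much of this ignorance is needed. A risk-neutral agent with limited liability and a smooth, strictly convex cost chooses an effort vector, which is the mean of a nonnegative, unbounded signal. The principal has a benchmark model of the signal, but fears that with probability $\eps$ the signal comes from some other distribution with the same mean.
We give an explicit level of $\eps$, depending only on the cost, from which on linear contracts are \emph{exactly} optimal for every benchmark and every continuous benefit function. The level is the smallest possible when there is one task or the cost is homogeneous. It equals $1/\sqrt3$ for quadratic forms in any dimension, and it is at most $e/(1+e)$ whenever effort supply is log-concave along rays. With the noiseless benchmark and $\eps<1$, every single model the principal entertains admits a contract that beats all linear ones, provided effort is worth inducing. So the result cannot be obtained from a least favorable model.
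Noisy benchmarks need much less ambiguity. For costs homogeneous of degree $k\ge2$ it suffices that $\eps\ge J/(J+2k-2)$, where $J$ bounds the Fisher information of the benchmark and of its size-biased versions. For one task, a power cost of degree $k$ and lognormal noise of log-variance $\sigma^2\to\infty$, the exact threshold is asymptotic to $\beta/((k-1)\sigma^2)$, with $\beta\approx0.2025$.
\end{abstract}

\section{Introduction}

One explanation for piece rates and commissions is that their performance does not depend on the distribution of noise. \citet{drt} made this precise for a scalar outcome, and \citet{zuo} did so for many tasks: if the principal knows only the expected signal of each action, no contract has a better worst case than the best linear one.

A firm usually knows more than a mean. It has records and a fitted model, which it trusts in part. If it trusted the model fully it would typically use a nonlinear contract. One might therefore expect the optimal contract to flatten as trust declines, and to become linear only when all trust is gone. Linearity would then be a feature of a limiting case.

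We show that exact linearity arrives much earlier for a broad class of costs, and we compute when.

\subsection{Our Setting and Results}

We use the multitask model of \citet{zuo}. Effort $a\in\R^d_+$ costs $c(a)$ and produces a signal $x\in\R_+^d$ with mean $a$. We add a \emph{benchmark} $G$. The true distribution at effort $a$ is
\[
(1-\eps)\,G(a)+\eps\,Q(a),
\]
where $Q(a)$ is unknown apart from its mean $a$. At $\eps=1$ this is Zuo's problem, and at $\eps=0$ it is the classical one. We look for the least $\eps$ at which linear contracts are max-min optimal for every continuous benefit function.

Theorem~\ref{thm:main} gives an explicit level $\ebar(c)$ that suffices for all benchmarks at once. It cannot be lowered if $d=1$ or $c$ is homogeneous. It always satisfies $\ebar(c)\ge 1/2$, and $\ebar(c)\le e/(1+e)$ when effort supply is log-concave along rays (Proposition~\ref{prop:logconcave}). A larger level suffices for bounded or finite signal spaces that leave room above the feasible means (Remark~\ref{rem:bounded}).

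\paragraph{The rent-matching approach.}
The quickest way to prove a contract max-min optimal is to find one admissible model under which it is optimal. That route is closed here: around the noiseless benchmark, linear contracts are strictly suboptimal under \emph{every} admissible model, as long as $\eps<1$ and effort is worth inducing (Proposition~\ref{prop:nosaddle}). Concavification does not apply directly either, since nature controls too little probability to deliver the concave envelope of a contract. We start instead from the utility that a contract guarantees the agent, and examine the action at which a linear contract would leave him the same rent. A contract that beats all linear ones must keep its payment at this action low in every model. Enough ambiguity makes that impossible.

\paragraph{Noisy benchmarks.}
If the benchmark says little about the scale of effort, a little doubt is enough. For costs homogeneous of degree $k\ge2$, Theorem~\ref{thm:info} shows that $\eps\ge J/(J+2k-2)$ suffices, where $J$ is a Fisher-type information bound. The theorem also covers all costs whose marginal cost has elasticity bounded away from zero.

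\paragraph{Exact thresholds under homogeneity.}
For a cost homogeneous of degree $k\ge2$, in any dimension,
\[
\ebar(c)=\Big(\frac{k-1}{2k-1}\Big)^{(k-1)/k}.
\]
Theorem~\ref{thm:homog} gives this formula and its counterpart for $1<k<2$. Theorem~\ref{thm:lognormal} finds the threshold for one task with lognormal noise, asymptotically in the variance. It shows that the order $J$ in Theorem~\ref{thm:info} is right.

\subsection{Related Work}

\paragraph{Contracts with known means.}
The mean-only model is due to \citet{drt}. It was extended to combinatorial actions by \citet{defk} and to vector signals by \citet{zuo}, from whom we take the setting and the use of envelopes. The closest work in motivation is \citet{liwang}. They study which profiles of output distributions can be used to establish the optimality of affine contracts, and show that optimality survives further knowledge such as full support. We ask for the size of the neighborhood that is needed around an arbitrary benchmark, and our answer covers neighborhoods in which no single profile establishes optimality. Contracts of option form, which enter our lower bound, are optimal in the model of unknown agent beliefs of \citet{rosenthal}.

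\paragraph{Other foundations for linearity.}
\citet{carroll} and \citet{walton} derive linear contracts from uncertainty about the available actions. \citet{diamond} and \citet{bgs} study agents who can add mean-preserving risk; the latter paper analyzes this through concavification. \citet{cmb} let the agent observe an additive shock before he acts. \citet{alon} show that enough Bayesian uncertainty about costs makes linear contracts approximately optimal.

\paragraph{Neighborhoods of a model.}
Contamination neighborhoods go back to \citet{huber}. \citet{cma} show how to adjust a contract for slight misspecification, at a loss of the order of the square root of the error. Our question is when it becomes optimal to ignore the model altogether, apart from its means.

\subsection{Paper organization.}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} treats arbitrary benchmarks and Section~\ref{sec:noisy} noisy ones. Section~\ref{sec:homog} computes thresholds for homogeneous costs. Proofs not given in the text are in the appendix.

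\section{Principal-Agent Problem with a Benchmark}\label{sec:model}

The action set $\A\subset\R^d_+$ is compact, contains a nonzero point, and contains $sa$ whenever $a\in\A$ and $s\in[0,1]$. The cost $c:\R^d_+\to\R_+$ is increasing, strictly convex and continuously differentiable, with $c(0)=0$. The principal's benefit $u:\A\to\R$ is continuous. The signal space is $\X=\R^d_+$, except in Remark~\ref{rem:bounded}. A contract is a Borel function $w:\X\to\R_+$. It is \emph{linear} if $w(x)=\ip{\phi}{x}$ for some $\phi\in\R^d_+$.

A \emph{benchmark} $G$ assigns to each $a\in\A$ a distribution $G(a)$ on $\X$ with mean $a$. The \emph{noiseless} benchmark is $G(a)=\delta_a$. Given $\eps\in(0,1]$, let
\[
\F(a)=\{(1-\eps)G(a)+\eps Q:\ Q\text{ is a distribution on }\X\text{ with mean }a\}.
\]
A model $F$ is \emph{admissible} if $F(a)\in\F(a)$ for all $a$. The agent knows $F$ and maximizes $\E_{F(a)}[w]-c(a)$. As the maximum need not be attained, call an action \emph{$\eta$-optimal} if it is within $\eta$ of the supremum, and put
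\[
V_P(w;F)=\lim_{\eta\downarrow0}\ \sup\{u(a)-\E_{F(a)}[w]:\ a\text{ is $\eta$-optimal}\},
\qquad V_P(w)=\inf_{F\text{ admissible}}V_P(w;F).
\]
If expected payments are unbounded on $\A$, set $V_P(w;F)=-\infty$. When they are continuous in $a$, the definition is ordinary tie-breaking in the principal's favor. Our counterexamples do not rely on favorable ties: they work for all $\eta$-optimal actions once $\eta$ is small.

\paragraph{Linear contracts.}
Define
\[
C(a)=\ip{\nabla c(a)}{a},\qquad r(a)=C(a)-c(a).
\]
In every admissible model, the linear contract $\nabla c(a)$ has unique best response $a$, pays $C(a)$ and leaves the \emph{rent} $r(a)$. A linear contract that induces $a$ cannot pay less, or the agent would scale his effort down. So, as in \citet{zuo}, the best linear contract earns
\[
\VL=\max_{a\in\A}\ \{u(a)-C(a)\}.
\]
For $b\ne0$ write $c_b(s)=c(sb)$. Then $C(sb)=s\,c_b'(s)$ and
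\begin{equation}\label{eq:rent}
r(sb)=\max_{z\ge0}\ \{z\,c_b'(s)-c_b(z)\}.
\end{equation}
Thus $r(sb)$ is continuous and strictly increasing in $s$, and it vanishes at $s=0$.

\begin{definition}[Threshold]
Linear contracts are \emph{robust at $(G,\eps)$} if $V_P(w)\le\VL$ for every continuous $u$ and every contract $w$. The \emph{threshold} $\eps^*(G)$ is the infimum of such $\eps$.
\end{definition}

Adding further models with the right means lowers $V_P(w)$ weakly and leaves $\VL$ unchanged. Robustness therefore passes to larger $\eps$, and to the set of all models with the right means that are within total variation distance $\eps$ of $G$ at every action.

\section{Robustness of Linear Contracts under Partial Ambiguity}\label{sec:main}

For $b\in\A\setminus\{0\}$ and $t\in(0,1)$, define the positive numbers
\[
S(b,t)=r(b)-r(tb),\qquad M(b,t)=\max_{s\in[t,1]}\ s\,\big(c_b'(1)-c_b'(s)\big).
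\]
To interpret them, take a principal with benefit $\ip{\nabla c(b)}{a}$ who must leave the agent at least $r(tb)$. Her first-best profit is $S$, and her best profit from linear contracts that induce effort between $tb$ and $b$ is $M$. So $M/S$ is an approximation ratio of linear contracts. Let
\begin{equation}\label{eq:ebar}
\ebar(c)=\sup_{b,\,t}\ \min\left\{\frac{c_b'(t)}{c_b'(1)},\ \frac{S(b,t)}{S(b,t)+M(b,t)}\right\}.
\end{equation}

\begin{theorem}[Threshold for Arbitrary Benchmarks]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(i)] If $\eps\ge\ebar(c)$, linear contracts are robust at $(G,\eps)$ for every benchmark $G$.
\item[(ii)] Suppose $d=1$ or $c$ is homogeneous. If $\eps<\ebar(c)$ and $G$ is noiseless, linear contracts are not robust at $(G,\eps)$.
\item[(iii)] Suppose $\eps<1/2$ and $G$ is noiseless. For any $d$, $c$ and $u$ such that $u-C$ has a nonzero maximizer, some contract has $V_P(w)>\VL$.
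\end{enumerate}
\end{theorem}

Part (ii) is proved with the benefit $u=C$. A particular $u$ may need less ambiguity than $\ebar(c)$, and part (iii) limits how much less. We now develop the proof.

\paragraph{Step 1: The Range of Payments.}
Fix a contract $w$. Let $\wbar(a)$ and $\wlow(a)$ be the supremum and infimum of $\E_Q[w]$ over distributions $Q$ with mean $a$. The first is concave and the second is convex, so the \emph{gap} $\Delta=\wbar-\wlow$ is concave and nonnegative. Over $\F(a)$, the supremum and infimum of the expected payment are
\[
H(a)=(1-\eps)\E_{G(a)}[w]+\eps\wbar(a),\qquad L(a)=(1-\eps)\E_{G(a)}[w]+\eps\wlow(a).
\]
Since $0\le\wlow(a)\le\E_{G(a)}[w]\le\wbar(a)$, wherever $\wbar$ is finite we have
\begin{equation}\label{eq:range}
H=L+\eps\Delta,\qquad \max\{\eps\wbar,\ \wbar-(1-\eps)\Delta\}\le H\le\wbar .
\end{equation}

\begin{observation}\label{obs:gap}
If $\wbar(b)<\infty$, then $\Delta(sb)\le\Delta(b)$ for all $s\in[0,1]$.
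\end{observation}
\begin{proof}
Being concave and nonnegative, $\wbar$ is finite on the whole ray through $b$. For $T>1$, the point $b$ is a convex combination of $sb$ and $Tb$, with weight $(T-1)/(T-s)\ge1-1/T$ on $sb$. Hence $\Delta(b)\ge(1-1/T)\Delta(sb)$. Let $T\to\infty$.
\end{proof}

\paragraph{Step 2: The Rent-Matching Action.}
In every admissible model, the supremum of the agent's utility is at least
\[
U=\sup_{a\in\A}\ \{L(a)-c(a)\}.
\]
An action $a$ is \emph{rent-matching} if $r(a)=U$. Suppose $H(a)>C(a)$ at such an action. Then $H(a)-c(a)>U$, so nature can make $a$ the agent's choice, and the principal pays more for it than a linear contract would. The next lemma locates a rent-matching action below the actions that attain $U$.

\begin{lemma}[Existence of a Rent-Matching Action]\label{lem:match}
Suppose some contract earns more than $\VL$ in the worst case. Then there are a number $\gamma>0$, a contract $w\ge\gamma$ with $\wbar$ bounded on $\A$, actions $b_n\to b\neq0$, and $s_0\in(0,1)$ such that
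\begin{enumerate}
\item[(a)] $L(b_n)\to c(b)+r(s_0b)$, and
\item[(b)] $\limsup_n H(sb_n)\le C(sb)$ for every $s\in[s_0,1]$.
\end{enumerate}
\end{lemma}

\paragraph{Step 3: Bounding the Gap from Both Sides.}
A contract needs a large gap to stay cheap above the rent-matching action. But the gap also reduces the utility it guarantees the agent. These two effects give opposite bounds.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Suppose some contract earns more than $\VL$, and apply Lemma~\ref{lem:match}. Pass to a subsequence with $\Delta(b_n)\to\Delta_0$. By \eqref{eq:range} and (a),
\[
H(b_n)\to R:=c(b)+r(s_0b)+\eps\Delta_0 .
\]
By (b), $R\le c_b'(1)$. By strict convexity, $R\ge c_b(1)-c_b(s_0)+s_0c_b'(s_0)>c_b'(s_0)$. So $R=c_b'(s_1)$ for some $s_1\in(s_0,1]$. Taking $z=1$ in \eqref{eq:rent} gives $r(s_1b)\ge R-c(b)$, that is,
\begin{equation}\label{eq:gapupper}
\eps\Delta_0\le r(s_1b)-r(s_0b).
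\end{equation}

Next, concavity and $\wbar(0)\ge\gamma$ give $\wbar(sb_n)\ge sH(b_n)+(1-s)\gamma$. Insert this in the two lower bounds on $H(sb_n)$ from \eqref{eq:range}, use Observation~\ref{obs:gap}, and pass to the limit with (b). For every $s\in[s_0,1)$ we obtain
\begin{equation}\label{eq:gaplower}
\eps R<c_b'(s),\qquad s\,\big(R-c_b'(s)\big)<(1-\eps)\Delta_0 .
\end{equation}

Put $\hat b=s_1b$ and $t=s_0/s_1$. Then $c_{\hat b}'(t)/c_{\hat b}'(1)=c_b'(s_0)/R>\eps$. Also $M(\hat b,t)$ is the maximum of $s(R-c_b'(s))$ over $[s_0,s_1]$, and it is attained below $s_1$. So \eqref{eq:gaplower} and \eqref{eq:gapupper} yield
\[
\eps M(\hat b,t)<(1-\eps)\,\eps\Delta_0\le(1-\eps)S(\hat b,t).
\]
Both terms in \eqref{eq:ebar} therefore exceed $\eps$ at $(\hat b,t)$, and $\eps<\ebar(c)$.
\end{proof}

\paragraph{Step 4: The Extremal Contract.}
The estimates above are asymptotically tight for an option with a bonus. This contract pays $(\ip{\nabla c(b)}{x}-\Delta_0)^+$ when $x\ne b$, and slightly less than $C(b)$ when $x=b$. It proves part (ii). For part (iii) we cut the piece rate slightly and add a small bonus at $x=b$. The target action collects the bonus with probability at least $1-\eps$, and any other action with probability at most $\eps$. This is the source of the constant $1/2$. The details are in Appendix~\ref{app:main}.

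\medskip
The level $\ebar(c)$ is bounded away from one for a large class of costs. Say that \emph{effort supply is log-concave along rays} if $y\mapsto c_b'(e^y)$ is convex for each $b\neq0$, so that the inverse of $c_b'$ is log-concave. This holds whenever $c$ is a sum of nonnegative homogeneous functions of degrees at least one.

\begin{proposition}[A Universal Bound]\label{prop:logconcave}
If effort supply is log-concave along rays, then $\ebar(c)\le e/(1+e)$. Without this assumption, $\ebar(c)$ can be arbitrarily close to $1$.
\end{proposition}

The next result shows that the worst case has to depend on the contract.

\begin{proposition}[No Single Model Justifies Linearity]\label{prop:nosaddle}
Let $G$ be noiseless, let $\eps<1$, and suppose $u-C$ has a nonzero maximizer. For every admissible $F$ there is a contract with $V_P(w;F)>\VL$.
\end{proposition}

\begin{remark}[Bounded Signal Spaces]\label{rem:bounded}
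Let $\X\subset\R^d_+$ be closed, possibly finite, with $\A\subseteq\theta\operatorname{conv}\X$ for some $\theta\in(0,1)$. Then the conclusion of Theorem~\ref{thm:main}(i) holds whenever $\eps\ge\ebar/(1-\theta+\theta\ebar)$, where $\ebar=\ebar(c)$. Indeed, the proof of Observation~\ref{obs:gap} with $T=1/\theta$ gives $\Delta(sb)\le\Delta(b)/(1-\theta)$, and nothing else changes. Step 3 then gives $c_{\hat b}'(t)/c_{\hat b}'(1)>\eps\ge\ebar$ and $(1-\theta)\eps M<(1-\eps)S$. The latter implies $S/(S+M)>\ebar$, contradicting \eqref{eq:ebar}.
\end{remark}

\section{Beyond the Noiseless Benchmark}\label{sec:noisy}

The extremal contract relies on a benchmark that reveals effort. We now show that noise in the benchmark can replace most of the ambiguity.

\begin{assumption}\label{ass:k}
For some $k>1$ and every $b\ne0$, the function $c_b'(s)/s^{k-1}$ is nondecreasing in $s>0$.
\end{assumption}

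In words, marginal cost has elasticity at least $k-1$ along rays. Costs homogeneous of degree $k$ qualify. For $s\in(0,1)$ put
\[
\Lambda(s)=\frac{s^{1-k}+(k-1)s}{k}>1,\qquad \kappa(s)=\frac{s}{\Lambda(s)} .
\]

\begin{lemma}[Imitation]\label{lem:imitate}
Let Assumption~\ref{ass:k} hold. Suppose that for all $b\in\A\setminus\{0\}$ and $s\in(0,1)$ there are $P\in\F(b)$ and $P'\in\F(sb)$ with $P'\ge\kappa(s)P$ as measures. Then linear contracts are robust at $(G,\eps)$.
\end{lemma}
\begin{proof}
Otherwise apply Lemma~\ref{lem:match}, and write $s=s_0$ and $\kappa=\kappa(s)$. By Assumption~\ref{ass:k},
\[
\frac{c(b)+r(sb)}{c_b'(s)}=s+\int_s^1\frac{c_b'(z)}{c_b'(s)}\,dz\ \ge\ s+\int_s^1(z/s)^{k-1}dz=\Lambda(s),
\]
so $\kappa\,(c(b)+r(sb))\ge C(sb)$. The hypothesis and $w\ge\gamma$ give $H(sb_n)\ge\kappa L(b_n)+(1-\kappa)\gamma$ for large $n$. By (a), the right side converges to a limit of at least $C(sb)+(1-\kappa)\gamma$. This contradicts (b).
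\end{proof}

Imitation is easy when efforts on a ray are hard to tell apart. Let $G_a^0=G(a)$. If $a_i>0$, let $G^i_a$ be the \emph{size-biased} distribution with density $x_i/a_i$ with respect to $G(a)$. Write $\mathrm{aff}(P,P')=\int\sqrt{dP\,dP'}$ for the Hellinger affinity.

\begin{definition}[Information]
The benchmark has \emph{information at most $J$} if
\[
1-\mathrm{aff}(G^i_b,G^i_{sb})^2\le\tfrac14\,J\,(\log s)^2
\]
for all $b\in\A\setminus\{0\}$, all $s\in(0,1)$, and all $i\in\{0\}\cup\{j:b_j>0\}$.
\end{definition}

For regular families this holds if the Fisher information about $\log s$ in each family $(G^i_{sb})_s$ is at most $J$.

\begin{theorem}[Noise Substitutes for Ambiguity]\label{thm:info}
Let Assumption~\ref{ass:k} hold, and let $G$ have information at most $J$. Put $\lambda_k=k-1$ if $k\ge2$, and $\lambda_k=(k-1)^{2/k}$ if $k<2$. Then linear contracts are robust at $(G,\eps)$ whenever
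\[
\eps\ \ge\ \frac{J}{J+2\lambda_k}.
\]
\end{theorem}

For example, let $x_i=a_i\xi_i$, where $\E[\xi_i]=1$ and $\log\xi$ is Gaussian with nonsingular covariance $\Sigma$. Size-biasing only shifts the mean of $\log\xi$. Hence $\mathrm{aff}^2\ge\exp(-J(\log s)^2/4)$ with $J=\mathbf 1^\top\Sigma^{-1}\mathbf 1$, and the information is at most $J$. With one task, cost $a^2/2$ and log-variance $\sigma^2$, the condition reads $\eps\ge1/(1+2\sigma^2)$.

\section{Characterization of Thresholds with Homogeneous Costs}\label{sec:homog}

\subsection{Arbitrary Benchmarks}

\begin{theorem}[Closed Form]\label{thm:homog}
Let $c$ be homogeneous of degree $k>1$, and put $q=k/(k-1)$. Linear contracts are robust at $(G,\eps)$ for every $G$ if and only if $\eps\ge\eps_k$. Here
\[
\eps_k=(1+q)^{-1/q}\qquad\text{if }(1+q)^{1/q}\le k,
\]
a condition that holds for all $k\ge2$. Otherwise $\eps_k$ is the unique root in $(0,1)$ of
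\[
(1-\eps)(1-\eps^q)=k^{-1/(k-1)}\,\eps .
\]
Moreover, $\eps_k\to1/2$ as $k\to\infty$, and $\eps_k\to e/(1+e)$ as $k\downarrow1$.
\end{theorem}

The threshold depends on neither the number of tasks nor the way they interact. Some values are:
\[
\begin{array}{c|ccccc}
k&\downarrow1&1.5&2&3&\to\infty\\\hline
\eps_k&0.731&0.628&0.577&0.543&0.5
\end{array}
\]
The two limits show that the constants in Theorem~\ref{thm:main}(iii) and Proposition~\ref{prop:logconcave} are best possible. The factor $k^{-1/(k-1)}$ is the approximation ratio of \citet[Theorem 5]{zuo} in the limit of a linear benefit.

\subsection{The Lognormal Benchmark}

Let $\Phi$ be the standard normal distribution function, and let $\tail=1-\Phi$.

\begin{theorem}[Lognormal Threshold]\label{thm:lognormal}
Let $d=1$, $\A=[0,1]$ and $c(a)=a^k/k$, with $k>1$ fixed. Let $G(a)$ be the law of $a\,e^{\sigma Z-\sigma^2/2}$, where $Z$ is standard normal. As $\sigma\to\infty$,
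\[
\eps^*(G)=\frac{\beta+o(1)}{(k-1)\,\sigma^2},
\qquad\text{where}\quad\beta=\max_z\frac{\Phi'(z)^2}{2\tail(z)}\approx0.2025 .
\]
\end{theorem}

Here $J=1/\sigma^2$, so for $k\ge2$ the bound of Theorem~\ref{thm:info} is asymptotically within a factor $1/(2\beta)<2.5$ of the truth. The lower bound comes from a familiar contract: a commission on all output, paid only if a quota is met.

\section{Conclusion}

The robustness argument for linear contracts does not require a principal who knows only means. With a positive definite quadratic form as cost, she can put probability $0.42$ on a model that reveals effort perfectly and still find it optimal to ignore that model. If her model is noisy enough, she can put probability close to one on it.

Two questions remain open. For nonhomogeneous costs with several tasks, we have shown that $\ebar(c)$ is sufficient but not that it is necessary. We have also considered only deterministic contracts, and Proposition~\ref{prop:nosaddle} leaves room for lotteries over contracts to have a different threshold.

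\begin{thebibliography}{99}

\bibitem[Alon et~al.(2023)]{alon}
Alon, T., D\"utting, P., Li, Y., and Talgam-Cohen, I. (2023). Bayesian analysis of linear contracts. In \emph{ACM Conference on Economics and Computation}. arXiv:2211.06850.

\bibitem[Barron et~al.(2020)]{bgs}
Barron, D., Georgiadis, G., and Swinkels, J. (2020). Optimal contracts with a risk-taking agent. \emph{Theoretical Economics}, 15(2).

\bibitem[Carroll(2015)]{carroll}
Carroll, G. (2015). Robustness and linear contracts. \emph{American Economic Review}, 105(2).

\bibitem[Carroll and Meng(2016a)]{cma}
Carroll, G. and Meng, D. (2016a). Locally robust contracts for moral hazard. \emph{Journal of Mathematical Economics}, 62.

\bibitem[Carroll and Meng(2016b)]{cmb}
Carroll, G. and Meng, D. (2016b). Robust contracting with additive noise. \emph{Journal of Economic Theory}, 166.

\bibitem[Dhangwatnotai et~al.(2015)]{dry}
Dhangwatnotai, P., Roughgarden, T., and Yan, Q. (2015). Revenue maximization with a single sample. \emph{Games and Economic Behavior}, 91.

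\bibitem[Diamond(1998)]{diamond}
Diamond, P. (1998). Managerial incentives: On the near linearity of optimal compensation. \emph{Journal of Political Economy}, 106(5).

\bibitem[D\"utting et~al.(2021)]{defk}
D\"utting, P., Ezra, T., Feldman, M., and Kesselheim, T. (2021). Combinatorial contracts. In \emph{IEEE Symposium on Foundations of Computer Science}. arXiv:2109.14260.

\bibitem[D\"utting et~al.(2019)]{drt}
D\"utting, P., Roughgarden, T., and Talgam-Cohen, I. (2019). Simple versus optimal contracts. In \emph{ACM Conference on Economics and Computation}. arXiv:1808.03713.

\bibitem[Huber(1964)]{huber}
Huber, P.~J. (1964). Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics}, 35(1).

\bibitem[Li and Wang(2025)]{liwang}
Li, J. and Wang, K. (2025). Robust contracting under distributional uncertainty. \emph{International Economic Review}. doi:10.1111/iere.12780.

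\bibitem[Rosenthal(2025)]{rosenthal}
Rosenthal, M. (2025). Simple incentives and diverse beliefs. \emph{Theoretical Economics}, forthcoming; version of September 2025.

\bibitem[Walton and Carroll(2022)]{walton}
Walton, D. and Carroll, G. (2022). A general framework for robust contracting models. \emph{Econometrica}, 90(5).

\bibitem[Zuo(2026)]{zuo}
Zuo, S. (2026). Distributional robustness of linear contracts. arXiv:2604.24732.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:match}]
Take a contract that earns more than $\VL+2\gamma$, for some $\gamma>0$, and add $\gamma$ to it. The resulting contract satisfies $w\ge\gamma$ and $V_P(w)>\VL+\gamma$.

If some action has expected payment at least $K$ in a model, every $1$-optimal action in that model is paid at least $K-\max_\A c-1$. Since $V_P(w)>-\infty$, it follows that $H$ is bounded on $\A$, and so is $\wbar\le H/\eps$. Also $U\ge L(0)\ge\gamma$.

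We claim that
\begin{equation}\label{eq:cap}
H(a)\le\max\{C(a),\ U+c(a)\}\qquad\text{for all }a\in\A .
\end{equation}
If this fails at $a$, choose $F(a)\in\F(a)$ whose expected payment $y$ exceeds the right side. At each $a'\neq a$, choose $F(a')$ with expected payment at most $L(a')+(y-c(a)-U)/2$. Then $a$ beats all other actions by a fixed margin. So $V_P(w;F)=u(a)-y<u(a)-C(a)\le\VL$, a contradiction.

Next, let $F_n$ be admissible with expected payment at most $L+1/n$ at every action. Since $V_P(w;F_n)>\VL+\gamma$, some $(1/n)$-optimal action $b_n$ satisfies
\[
u(b_n)-L(b_n)>\VL+\gamma\ge u(b_n)-C(b_n)+\gamma .
\]
Its near-optimality gives $U-2/n\le L(b_n)-c(b_n)\le U$. Pass to a subsequence with $b_n\to b$. Then $L(b_n)\to c(b)+U$, and the display gives $r(b)\ge U+\gamma$. So $b\ne0$, and $r(s_0b)=U$ for some $s_0\in(0,1)$. This proves (a).

For $s\in[s_0,1]$ we have $U+c(sb)\le C(sb)$. Applying \eqref{eq:cap} at $sb_n$ and letting $n\to\infty$ proves (b).
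\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Choose $(b,t)$ at which both terms in \eqref{eq:ebar} exceed $\eps$. Put $R=c_b'(1)=C(b)$ and $\Delta_0=S(b,t)/\eps$. Then
\[
\eps R<c_b'(t),\qquad M(b,t)<(1-\eps)\Delta_0 .
\]
Define the index $z(x)=\ip{\nabla c(b)}{x}/R\ge0$. For every $a$,
\begin{equation}\label{eq:index}
c(a)\ge c(z(a)b),\qquad C(a)\ge C(z(a)b).
\end{equation}
If $d=1$ these are equalities. If $c$ is homogeneous of degree $k$, then $\nabla c(z(a)b)$ is a multiple of $\nabla c(b)$, hence orthogonal to $a-z(a)b$. Convexity gives the first inequality, and Euler's identity $C=kc$ gives the second.

Let $\widehat H(z)=\max\{\eps Rz,\ Rz-(1-\eps)\Delta_0\}$. For $z\ge t$ we have $\widehat H(z)<zc_b'(z)=C(zb)$. For the first branch this follows from $\eps R<c_b'(t)$. For the second it follows from $M(b,t)<(1-\eps)\Delta_0$ when $z\le1$, and from $R\le c_b'(z)$ when $z\ge1$. For $0<z\le t$, convexity, $\widehat H(0)=0$ and \eqref{eq:rent} give
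\[
\widehat H(z)\le z\widehat H(t)/t<z\,c_b'(t)\le r(tb)+c(zb).
\]
Finally, $\widehat H(0)<r(tb)$. By \eqref{eq:index} and compactness, there is $\zeta\in(0,\min\{R,\Delta_0\})$ with
\begin{equation}\label{eq:margin}
\widehat H(z(a))+3\zeta\le\max\{C(a),\ r(tb)+c(a)\}\qquad\text{for all }a\in\A .
\end{equation}

Set $w(x)=(Rz(x)-\Delta_0)^+$ for $x\ne b$, and $w(b)=R-\zeta$. Then $Rz-\Delta_0\le w\le Rz$. Under the noiseless benchmark, $H(a)\le\widehat H(z(a))$ for $a\ne b$, and
\[
H(b)\le C(b)-(1-\eps)\zeta,\qquad L(b)-c(b)\ge r(b)-\eps\Delta_0-\zeta=r(tb)-\zeta .
\]
In any admissible model, a $\zeta$-optimal action $a\ne b$ thus has $\widehat H(z(a))\ge r(tb)+c(a)-2\zeta$. The maximum in \eqref{eq:margin} must then be $C(a)$, so $H(a)\le C(a)-3\zeta$. With $u=C$ we conclude that $V_P(w)\ge(1-\eps)\zeta>0=\VL$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $b\ne0$ maximize $u-C$. Put $\phi=\nabla c(b)$ and $z(x)=\ip{\phi}{x}/C(b)$. For $\tau<1$ close to $1$, let $B=(1-\tau)C(b)/2$ and
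\[
w(x)=\tau\ip{\phi}{x}-\eps Bz(x)+B\,\mathbf 1\{x=b\}\ \ge0 .
\]
Since $\mathbf 1\{x=b\}\le z(x)$, we have $H(a)\le\tau\ip{\phi}{a}$ for $a\ne b$. At the target, $L(b)\ge\tau C(b)+(1-2\eps)B$ and $H(b)\le\tau C(b)+B<C(b)$.

Let $a_\tau$ maximize $\tau\ip{\phi}{a}-c(a)$ on $\A$. Because $b$ is the unique maximizer at $\tau=1$, we have $a_\tau\to b$ and
\[
\big[\tau\ip{\phi}{a_\tau}-c(a_\tau)\big]-\big[\tau C(b)-c(b)\big]\le(1-\tau)\ip{\phi}{b-a_\tau}=o(1-\tau).
\]
For $\tau$ near $1$ this is smaller than $(1-2\eps)B$. Then $b$ beats all other actions by a fixed margin in every admissible model, and $V_P(w)\ge u(b)-H(b)>\VL$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:logconcave}]
We show that $S\le eM$. The argument is the one behind the $1/e$ bound for monopoly pricing under a monotone hazard rate; see \citet{dry}.

Fix $(b,t)$, put $R=c_b'(1)$, and let $s(p)$ be the inverse of $c_b'$ on $I=[c_b'(t),R]$. Then $M=\max_I(R-p)s(p)$, and $S=\int_I s(p)\,dp$ by \eqref{eq:rent} and the envelope theorem. Let $\hat p<R$ attain $M$. For $p\in I$ and $\alpha\in(0,1)$, log-concavity and the optimality of $\hat p$ give
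\[
\alpha\log\frac{s(p)}{s(\hat p)}\le\log\frac{s(\hat p+\alpha(p-\hat p))}{s(\hat p)}\le-\log\Big(1-\alpha\frac{p-\hat p}{R-\hat p}\Big).
\]
Letting $\alpha\downarrow0$ yields $s(p)\le s(\hat p)\exp\big((p-\hat p)/(R-\hat p)\big)$. The integral of the right side over $(-\infty,R]$ is $eM$.

For the second claim, take $\A=[0,1]$ and a small $t>0$. Let $c'(s)=1-t^2/s$ for $s\ge t$, and let $c'$ be linear on $[0,t]$ with $c'(0)=0$. Then $c'(t)/c'(1)=1/(1+t)$, $M(1,t)\le t^2$ and $S(1,t)=t^2\log(1/t)$. Both terms in \eqref{eq:ebar} tend to $1$ as $t\downarrow0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nosaddle}]
Let $b\ne0$ maximize $u-C$, and put $\phi=\nabla c(b)$. Let $N$ be an open ball around $b$ with its center removed. Take it so small that $F(b)(N)\le(1-\eps)/2$ and $\ip{\phi}{x}\ge C(b)/2$ on $N$. Under $\phi$, every action outside the ball is worse for the agent than $b$ by at least some $\zeta>0$. Put $B=\min\{\zeta,C(b)/4\}$ and
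\[
w_\tau(x)=\tau\ip{\phi}{x}-B\,\mathbf 1\{x\in N\},
\]
which is nonnegative for $\tau\ge1/2$. Each action $a\in N$ has $F(a)(N)\ge1-\eps$. So under $w_1$ the action $b$ beats every other action by at least $(1-\eps)B/2$. A positive margin remains for $\tau<1$ close to $1$, and then $V_P(w_\tau;F)\ge u(b)-\tau C(b)>\VL$.
\end{proof}

\section{Proofs for Section~\ref{sec:noisy}}

Write $|\mu|$ for the total mass of a nonnegative measure $\mu$.

\begin{observation}\label{obs:complete}
Let $\mu$ be a nonnegative measure on $\R^d_+$ with $|\mu|<p$ and $\int x\,d\mu\le pa$ in each coordinate. Then $\mu+\omega=pQ$ for some nonnegative measure $\omega$ and some distribution $Q$ on $\R^d_+$ with mean $a$.
\end{observation}

Indeed, let $\omega$ put mass $p-|\mu|$ at the point $(pa-\int x\,d\mu)/(p-|\mu|)$.

\begin{proof}[Proof of Theorem~\ref{thm:info}]
Fix $b\neq0$ and $s=e^{-h}$ with $h>0$. We verify the hypothesis of Lemma~\ref{lem:imitate}.

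As a function of $h$, $\Lambda$ has value $1$ and derivative $0$ at $h=0$. Its second derivative is
\[
\tfrac1k(k-1)^2e^{(k-1)h}+\tfrac{k-1}{k}e^{-h}=(k-1)\big[\tfrac{k-1}{k}e^{(k-1)h}+\tfrac1ke^{-h}\big].
\]
By the weighted AM--GM inequality, the left form is at least $(k-1)^{2/k}$ and the right form is at least $(k-1)e^{(k-2)h}$. Hence $\Lambda\ge1+\lambda_kh^2/2$.

Let $E$ be a Borel set and $i$ an index in the definition of information. Write $G^i_{sb}(E)=\sin^2\alpha$ and $G^i_b(E)=\sin^2(\alpha+\delta)$, with $\alpha,\alpha+\delta\in[0,\pi/2]$. Cauchy--Schwarz on $E$ and on its complement gives $\mathrm{aff}(G^i_b,G^i_{sb})\le\cos\delta$. So $\sin^2\delta\le Jh^2/4$. By Cauchy--Schwarz again,
\[
(\sin\alpha\cos\delta+\cos\alpha\sin\delta)^2\le(\sin^2\alpha+\eps\cos^2\alpha)\,(\cos^2\delta+\eps^{-1}\sin^2\delta).
\]
The last factor is at most $1+\frac{1-\eps}{4\eps}Jh^2\le1+\lambda_kh^2/2\le\Lambda$. Therefore
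\begin{equation}\label{eq:test}
G^i_b(E)/\Lambda\le\eps+(1-\eps)\,G^i_{sb}(E).
\end{equation}

Let $\mu$ be the positive part of $\kappa G(b)-(1-\eps)G(sb)$, and let $E$ be the positive set of a Hahn decomposition. With $i=0$, \eqref{eq:test} gives $|\mu|\le s\eps<\eps$. If $b_i>0$, it gives
\[
\int x_i\,d\mu=sb_i\big[G^i_b(E)/\Lambda-(1-\eps)G^i_{sb}(E)\big]\le\eps sb_i .
\]
If $b_i=0$ this integral vanishes. By Observation~\ref{obs:complete}, $\mu\le\eps Q$ for a distribution $Q$ with mean $sb$. Then $P'=(1-\eps)G(sb)+\eps Q$ and $P=G(b)$ satisfy $P'\ge\kappa P$.
\end{proof}

\section{Proofs for Section~\ref{sec:homog}}

\begin{proof}[Proof of Theorem~\ref{thm:homog}]
By Theorem~\ref{thm:main}, it suffices to compute $\ebar(c)$. Put $p=t^{k-1}=c_b'(t)/c_b'(1)$. Then
\[
S=C(b)\,\frac{1-p^q}{q},\qquad M=C(b)\max_{v\in[p,1]}(1-v)v^{q-1},
\]
and the maximum is attained at $v=\max\{p,1/k\}$. Hence
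\[
\frac SM=
\begin{cases}
k^{1/(k-1)}(1-p^q)&\text{if }p\le1/k,\\[3pt]
\dfrac{p^{-q}-1}{q\,(p^{-1}-1)}&\text{if }p\ge1/k.
\end{cases}
\]
The second expression is $1/q$ times the slope of the chord of $y\mapsto y^q$ from $1$ to $1/p$. So $S/M$ is continuous and strictly decreasing in $p$, and it tends to $1$ as $p\uparrow1$. The supremum in \eqref{eq:ebar} is therefore the unique $p$ with $p/(1-p)=S/M$.

On the second branch this equation reads $(1+q)p^q=1$. If its solution is at least $1/k$, it is the threshold. This is the case for $k\ge2$, because $2^q\ge1+q$. Otherwise the threshold lies on the first branch, where the equation is the one stated. That equation has a unique root in $(0,1)$ by monotonicity.

As $k\to\infty$, $q\to1$ and $\eps_k\to1/2$. As $k\downarrow1$, Proposition~\ref{prop:logconcave} gives $\eps_k\le e/(1+e)<1/k$. So the first branch applies, with $\eps_k^q\to0$ and $k^{1/(k-1)}\to e$. Thus $\eps_k/(1-\eps_k)\to e$.
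\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lognormal}]
Fix $\beta'>0$, let $\eps=\beta'/((k-1)\sigma^2)$, and take $\sigma$ large. Write $s=e^{-h}$, $\Lambda=\Lambda(s)$ and $\kappa=\kappa(s)$. We use two facts. Under the size-biased law $G^1_a$, the variable $\log x$ is normal with mean $\log a+\sigma^2/2$ and variance $\sigma^2$. And $\Lambda=1+(k-1)h^2/2+O(h^3)$ as $h\to0$.

\medskip\noindent\textit{Step 1: Linear contracts are not robust if $\beta'<\beta$.}
Let $z$ attain $\beta$, and put $y=\Phi'(z)/((k-1)\tail(z))$ and $h=y/\sigma$. Choose a quota $T$ with $G^1_s([T,\infty))=\tail(z)$. For $a>0$ let
\[
\pi(a)=G^1_a([T,\infty))=\tail\big(z-\sigma^{-1}\log(a/s)\big),\qquad f(a)=\eps+(1-\eps)\pi(a),
\]
and set $f(0)=\eps$. Taylor expansion gives
\[
\frac{\pi(1)}{\Lambda}-\pi(s)=\frac{y\Phi'(z)-\frac{k-1}{2}y^2\tail(z)+o(1)}{\sigma^2}=\frac{\beta+o(1)}{(k-1)\sigma^2}>\frac{\eps}{1-\eps}.
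\]
Equivalently, $(1-\eps)\pi(1)>\Lambda f(s)$.

Offer $w(x)=Rx\,\mathbf 1\{x\ge T\}$ with $R=s^{k-1}/f(s)$. Then $H(a)\le Raf(a)$, and
\[
L(1)\ge(1-\eps)R\,\pi(1)>\Lambda s^{k-1}=c(1)+r(s).
\]
So $U>r(s)$. For $a\le s$ we have $Raf(a)-c(a)\le as^{k-1}-c(a)\le r(s)$. Hence the set
\[
\{a\in\A:\ Raf(a)-c(a)\ge(U+r(s))/2\}
\]
is a compact subset of $(s,1]$. For $\eta\le(U-r(s))/2$ it contains every $\eta$-optimal action of every admissible model. For $a\ge s$,
\[
\frac{af'(a)}{f(a)}\le\frac{a\pi'(a)}{\pi(a)}\le\frac{\Phi'(0)}{\sigma\tail(z)}<k-1 .
\]
Thus $Raf(a)<a^k=C(a)$ on $(s,1]$. With $u=C$, compactness gives $V_P(w)>0=\VL$.

\medskip
In the remaining steps $\beta'>\beta$. We verify the hypothesis of Lemma~\ref{lem:imitate} for large $\sigma$, uniformly in $h$. By scaling the signal we may take $b=1$.

If $h\ge\sigma$, then $\Lambda\ge e^{(k-1)\sigma}/k\ge1/\eps$, so $\kappa\le\eps s$. In this case take $P=G(1)$, and form $P'$ with the contaminating distribution $sG(1)+(1-s)\delta_0$. From now on let $h<\sigma$, and write
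\[
\nu=(1-\eps)\big(\kappa G(1)-G(s)\big)=\nu^+-\nu^-,\qquad m^\pm=\int x\,d\nu^\pm ,
\]
where $\nu^\pm$ are the positive and negative parts.

\medskip\noindent\textit{Step 2: $m^+\le\eps s$.}
We have $x\,d\nu=(1-\eps)s\,(dG^1_1/\Lambda-dG^1_s)$. Comparing normal densities shows that $\nu^+$ is carried by $[T,\infty)$ and $\nu^-$ by $(0,T)$, where now
\[
\log T=\sigma^2/2+\sigma z,\qquad z=\frac{\sigma\log\Lambda}{h}-\frac{h}{2\sigma}.
\]
So $m^+=(1-\eps)sD$, with $D=\tail(z)/\Lambda-\tail(z+h/\sigma)$.

There is $K>0$, depending only on $k$, with $\log\Lambda\ge Kh\min\{h,1\}$. Hence $z\ge\frac12K\sigma\min\{h,1\}>0$ for large $\sigma$, and in particular $T\ge1$. If $h\ge\sigma^{-1/2}$, then $D\le\tail(K\sqrt\sigma/2)\le\eps$. If $h<\sigma^{-1/2}$, then
\[
D\le\Phi'(z)\frac h\sigma-(1-o(1))\frac{k-1}{2}\,\tail(z)\,h^2\le\frac{(1+o(1))\,\Phi'(z)^2}{2(k-1)\sigma^2\,\tail(z)}\le\eps .
\]
The middle inequality maximizes the quadratic in $h$ with $z$ held fixed.

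\medskip\noindent\textit{Step 3: Selecting part of $\nu^-$.}
Put $m=(m^+-\eps(s-\kappa))^+$. By Step 2, $m\le\kappa\eps$. We find a nonnegative measure $\rho\le\nu^-$ with first moment $m$ and $|\rho|<\kappa\eps$.

If $m=0$, take $\rho=0$. Otherwise $m^--m=s-\kappa$, because $m^--m^+=(1-\eps)(s-\kappa)$. If $h\le\sigma^{-3}$, the total variation distance between $G(1)$ and $G(s)$ is at most $h/\sigma$, so
\[
|\nu^-|\le1-\kappa+h/\sigma=O(\sigma^{-3})<\kappa\eps .
\]
Then $\rho=(m/m^-)\nu^-$ works. If $\sigma^{-3}<h<\sigma$, then
\[
\int_{[0,1]}x\,d\nu^-\le s\,G^1_s([0,1])\le s\,\tail(\sigma/2-1)\le s(1-1/\Lambda)=s-\kappa,
\]
since $1-1/\Lambda$ is at least a constant times $\sigma^{-6}$. So the restriction of $\nu^-$ to $(1,\infty)$ has first moment at least $m$. Let $\rho$ be the multiple of this restriction with first moment $m$. Then $|\rho|<m\le\kappa\eps$.

\medskip\noindent\textit{Step 4: The two contaminations.}
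By Observation~\ref{obs:complete}, $\rho+\omega=\kappa\eps Q$ for some $\omega\ge0$ and some distribution $Q$ with mean $1$. The measure $\nu^++\omega$ has first moment $m^+-m+\kappa\eps\le\eps s$. Since $|\nu^+|\le m^+/T$, $|\rho|\ge m/T$ and $T\ge1$, its mass is
\[
|\nu^+|-|\rho|+\kappa\eps\le(m^+-m)/T+\kappa\eps\le\eps s<\eps .
\]
By Observation~\ref{obs:complete} again, $\nu^++\omega\le\eps Q'$ for a distribution $Q'$ with mean $s$. Put $P=(1-\eps)G(1)+\eps Q$ and $P'=(1-\eps)G(s)+\eps Q'$. Then
\[
P'-\kappa P=\eps Q'-\kappa\eps Q-\nu\ \ge\ \nu^--\rho\ \ge\ 0 .
\]
Lemma~\ref{lem:imitate} shows that linear contracts are robust at $(G,\eps)$. Robustness is monotone in $\eps$, so this and Step 1 prove the theorem.
\end{proof}

\end{document}
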